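\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\y}{\mathbf y}\newcommand{\w}{\mathbf w}\newcommand{\uu}{\mathbf u}
\newcommand{\cc}{\mathbf c}\newcommand{\ff}{\mathbf f}\newcommand{\ee}{\mathbf e}
\newcommand{\vv}{\mathbf v}\newcommand{\z}{\mathbf z}\newcommand{\bt}{\mathbf t}
\newcommand{\bg}{\mathbf g}\newcommand{\bk}{\mathbf k}\newcommand{\bl}{\mathbf l}
\newcommand{\n}{\mathbf n}\newcommand{\R}{\mathbf R}\newcommand{\J}{\mathbf J}
\newcommand{\V}{\mathbf V}\newcommand{\T}{\mathcal T}\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}\newcommand{\B}{\mathcal B}\newcommand{\C}{\mathcal C}
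\newcommand{\Cs}{\mathtt C_\sigma}\newcommand{\cn}{(\cc\cdot\nabla)}
\newcommand{\st}{\mathsf{st}}\newcommand{\ad}{\mathsf{ad}}
\newcommand{\res}{\mathsf{res}}\newcommand{\osc}{\mathsf{osc}}

\title{Guaranteed a posteriori error bounds for the optimal control of generalized Oseen flows on Lipschitz polytopes, and their dependence on the viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study conforming, possibly stabilized, finite element approximations of a box--constrained optimal control problem for the generalized Oseen equations. The guaranteed error bound of Allendes, Ot\'arola and Rankin for this problem needs a known lower bound for the inf--sup constant and, in the presence of convection, deteriorates as the viscosity vanishes. We derive a guaranteed bound that is fully computable on every Lipschitz polytope in two and three dimensions. The inf--sup constant does not enter the bound for the velocities and the control. For the $L^2$ norms of the pressures it is replaced by a number obtained from one matrix eigenvalue problem. Under upper bounds on the stabilization parameters, the estimator is locally efficient, up to oscillation, for an error measure that includes dual norms of the convective terms. If the reaction coefficient is bounded away from zero, the constants stay bounded as the viscosity vanishes; when the $L^2$ norms of the pressures are left out, they are also independent of the convective field and of the domain. Without reaction, we obtain uniformity in the viscosity on convex domains for flows that have a positive component and a slowly varying direction.
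\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded and connected Lipschitz polytope. This paper concerns computable error bounds for the problem
\begin{equation}\label{eq:min}
\min\ \tfrac12\|\y-\y_\Omega\|_{L^2(\Omega)^d}^2+\tfrac\vartheta2\|\uu\|_{L^2(\Omega)^d}^2
\end{equation}
subject to the generalized Oseen equations
\begin{equation}\label{eq:oseen}
-\varepsilon\Delta\y+\cn\y+\kappa\y+\nabla p=\ff+\uu,\quad \nabla\cdot\y=0\ \text{ in }\Omega,\qquad \y=\mathbf 0\ \text{ on }\partial\Omega,
\end{equation}
and the componentwise constraints
\begin{equation}\label{eq:box}
\mathbf a\le\uu\le\mathbf b\quad\text{a.e. in }\Omega .
\end{equation}
The data are $\ff,\y_\Omega\in L^2(\Omega)^d$, vectors $\mathbf a<\mathbf b$ in $\mathbb R^d$, numbers $\vartheta,\varepsilon>0$ and $\kappa\ge0$, and a solenoidal field $\cc\in W^{1,\infty}(\Omega)^d$.

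Allendes, Ot\'arola and Rankin \cite[Theorem 5.1]{AOR} bounded the total error of a stabilized discretization of \eqref{eq:min}--\eqref{eq:box} by an explicit combination of estimators for the state, the adjoint state and the control. Two features limit this result. First, even its velocity part can be evaluated only if a lower bound for the inf--sup constant $\beta$ of $\Omega$ is known; for this reason the three--dimensional computations in \cite{AOR} are not certified. Second, it degenerates in the convection--dominated regime. When $\cc\ne\mathbf 0$ and the pressures are measured, the constants in the squared bound grow like $\varepsilon^{-1}$ if $\kappa>0$, and the largest grows like $\varepsilon^{-8}$ if $\kappa=0$.

We prove the following.
\begin{enumerate}
\item[(i)] A reliability theorem whose state, adjoint and control constants are, under the hypotheses of \cite[Theorem 5.1]{AOR}, smaller than the ones there for all data (Theorem~\ref{th:rel} and Remark~\ref{rk:compare}).
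\item[(ii)] A guaranteed and fully computable estimator on every Lipschitz polytope, for any stabilization terms (Theorem~\ref{th:comp}). Its velocity and control parts do not involve $\beta$. Its pressure part uses a computed lower bound that is comparable to $\beta$.
\item[(iii)] Local efficiency, up to oscillation, under a bound on the size of the stabilization (Theorem~\ref{th:eff}). For $\kappa\ge\kappa_0>0$, the constants in the resulting two--sided estimate stay bounded as $\varepsilon\to0$. If the $L^2$ norms of the pressures are omitted, they are independent of $\varepsilon$, $\kappa$, $\cc$ and $\Omega$ (Corollary~\ref{co:two}).
\item[(iv)] Uniformity in $\varepsilon$ for $\kappa=0$, still with computable constants, for nearly parallel flows without stagnation in convex domains and for parallel flows without stagnation in simply connected polygons (Corollary~\ref{co:flow}).
\end{enumerate}
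The guaranteed upper bound holds for the norm of \cite{AOR} or a stronger one. In the robust lower bounds that norm is augmented by mesh--independent dual norms, as in the scalar theory \cite{V}. We do not claim uniformity in $\vartheta$. The explicit constants have not been optimized, and no numerical experiments are reported.

Section~\ref{s:pre} collects inequalities with explicit constants. Sections~\ref{s:ocp} and~\ref{s:fem} present the optimality system and its discretization; the latter also discusses related work. Section~\ref{s:apost} contains the a posteriori analysis, and section~\ref{s:ex} applies it to particular schemes and flows.

\section{Preliminaries}\label{s:pre}

\subsection{Notation}
We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the $L^2(D)$ inner product and norm of scalar, vector or matrix fields, and drop $D$ when $D=\Omega$. We set $\V=H_0^1(\Omega)^d$, $\V_0=\{\xi\in\V:\nabla\cdot\xi=0\}$, $Q=L^2_0(\Omega)$ and $c_\infty=\||\cc|\|_{L^\infty(\Omega)}$.

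Let $\T$ be a conforming simplicial partition of $\bar\Omega$, let $\F_I$ be its set of interior faces, and let $\mathbb P_l(\T)$ be the space of piecewise polynomials of degree at most $l$.
\begin{itemize}
\item For $K\in\T$, $h_K$ is the diameter, $r_K$ the inradius, $s_K=h_K/r_K$, $\n_K$ the outer normal, $\mathcal V_K$ the set of vertices, and $\F_K$ the set of faces of $K$ in $\F_I$.
\item For $\gamma\in\F_I$, $h_\gamma$ is the diameter, $\n_\gamma$ a unit normal, $\Omega_\gamma$ the union of the two adjacent elements, and $b_\gamma$ the face bubble of degree $d$ with mean value one on $\gamma$.
\item For a vertex $i$, $\psi_i$ is the hat function and $\omega_i$ its support.
\end{itemize}
Since $\Omega$ is Lipschitz, the elements of $\omega_i$ are connected through faces, and one of them has a face on $\partial\Omega$ if $i\in\partial\Omega$.

Given $\sigma\ge\kappa$, to be chosen in section~\ref{s:ocp}, we define, for scalar or vector fields,
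\[
\tn{\xi}_D^2=\varepsilon\|\nabla\xi\|_D^2+\sigma\|\xi\|_D^2,\qquad
\|F\|_{*,D}=\sup_{0\ne\zeta\in H_0^1(D)}\frac{\langle F,\zeta\rangle}{\tn{\zeta}_D}.
\]
The norm in \cite{AOR} corresponds to $\sigma=\kappa$. The constant hidden in $\lesssim$ depends only on $d$, $\max_Ks_K$, the polynomial degrees and, where these are in force, the constants in \textbf{Assumption 3} or \eqref{eq:tau}.

\subsection{Inequalities}
If $\Omega$ lies in a box with sides $l_1,\dots,l_d$, then $\|\xi\|\le\mathtt C_P\|\nabla\xi\|$ on $\V$ with $\mathtt C_P=\pi^{-1}(\sum_jl_j^{-2})^{-1/2}$. Hence
\begin{equation}\label{eq:Cs}
\|\xi\|\le\Cs\tn{\xi}\quad\forall\xi\in\V,\qquad \Cs:=(\sigma+\varepsilon\mathtt C_P^{-2})^{-1/2}.
\end{equation}
We also recall that $\|\nabla\cdot\xi\|\le\|\nabla\xi\|$ on $\V$.

Let $D$ be a convex polytope of diameter at most $\ell$ that contains a ball $B(x_0,r)$, and let $g\in H^1(D)$. The divergence theorem applied to $(x-x_0)|g|^2$ gives
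\begin{equation}\label{eq:trace}
r\|g\|_{\partial D}^2\le d\|g\|_D^2+2\ell\|g\|_D\|\nabla g\|_D .
\end{equation}
For a positive concave function $\rho$ on $D$, the weighted Payne--Weinberger inequality \cite{FNT} states that
\begin{equation}\label{eq:PW}
\min_{t\in\mathbb R}\|\rho\,(g-t)\|_D\le\frac\ell\pi\|\rho\nabla g\|_D .
\end{equation}

For a vertex $i$ we define
\[
\mathtt C_i^2=2|\omega_i|\sum_{K\subset\omega_i}\frac{h_K^2}{|K|},\quad
\alpha_i=(\sigma+\varepsilon\mathtt C_i^{-2})^{-1/2},\quad
\mathtt T_i^2=\frac{d\alpha_i^2}{2}\max_{K\subset\omega_i}\frac1{r_K}+\frac{\alpha_i}{\sqrt\varepsilon}\max_{K\subset\omega_i}s_K .
\]
Sharper values of the patch constant $\mathtt C_i$ can be found in \cite{VV}.

\begin{lemma}[patch inequalities]\label{le:patch}
For $\zeta\in H_0^1(\Omega)$, scalar or vector valued, let $\zeta^i$ be the mean of $\zeta$ on $\omega_i$ if $i\in\Omega$, and $\zeta^i=0$ if $i\in\partial\Omega$. Then
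\[
\|\zeta-\zeta^i\|_{\omega_i}\le\alpha_i\tn{\zeta}_{\omega_i},\qquad
\sum_{\gamma\in\F_I,\ \gamma\ni i}\|\zeta-\zeta^i\|_\gamma^2\le\mathtt T_i^2\tn{\zeta}_{\omega_i}^2 .
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be a face of $K$ with opposite vertex $x_\gamma$. By the divergence theorem, the means of $\zeta$ on $\gamma$ and $K$ satisfy
\[
|\bar\zeta_\gamma-\bar\zeta_K|=\frac1{d|K|}\Big|\int_K((x-x_\gamma)\cdot\nabla)\zeta\Big|\le\frac{h_K}{d|K|^{1/2}}\|\nabla\zeta\|_K .
\]
Fix a face $\gamma_0$ of the patch, lying on $\partial\Omega$ if $i\in\partial\Omega$. Summing along a simple chain of elements gives
\[
|\bar\zeta_K-\bar\zeta_{\gamma_0}|^2\le\frac4{d^2}\Big(\sum_{K'\subset\omega_i}\frac{h_{K'}^2}{|K'|}\Big)\|\nabla\zeta\|_{\omega_i}^2 .
\]
Together with \eqref{eq:PW} on each element, this yields $\|\zeta-\zeta^i\|_{\omega_i}\le\|\zeta-\bar\zeta_{\gamma_0}\|_{\omega_i}\le\mathtt C_i\|\nabla\zeta\|_{\omega_i}$. Since also $\|\zeta-\zeta^i\|_{\omega_i}\le\|\zeta\|_{\omega_i}$, the first estimate follows. The second follows from the first and \eqref{eq:trace}, because each face in the sum belongs to two elements of $\omega_i$.
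\end{proof}

Explicit inf--sup bounds for star--shaped domains are known; see the references in \cite{Liu3}. We need a specific value on simplices, so we include a proof. It uses the classical reduction to harmonic functions and the link with weighted Poincar\'e inequalities; compare \cite{Z}.

\begin{lemma}[inf--sup constant of a simplex]\label{le:simplex}
For $K\in\T$ and $q\in L_0^2(K)$ there is $\z\in H_0^1(K)^d$ with $\nabla\cdot\z=q$ and $\|\nabla\z\|_K\le7s_K\|q\|_K$.
\end{lemma}

\begin{proof}
All norms in this proof are over $K$. Let $N(q)=\sup(q,\nabla\cdot\vv)/\|\nabla\vv\|$, the supremum being over $H_0^1(K)^d$. By duality it suffices to show that $\|q\|\le7s_KN(q)$ on $L_0^2(K)$.

Step 1. We show that $\min_t\|h-t\|\le7s_KN(h)$ for harmonic $h\in L^2(K)$. Place the origin at the incenter. Working on $(1-\delta)K$ and letting $\delta\to0$, we may assume that $h$ is smooth on $\bar K$. Let $1-\rho$ be the Minkowski gauge of $K$. Then $\rho$ is concave, $\rho=0$ on $\partial K$, $|\nabla\rho|\le1/r_K$ and $\nabla\cdot(\rho x)=(d+1)\rho-1$. Let $g=h-t$, with $t$ optimal in \eqref{eq:PW}. Integrating $\nabla\cdot(\rho g^2x)$ gives
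\[
\|g\|^2=(d+1)(\rho g,g)+2(\rho\,x\cdot\nabla g,g)\le\Big(\frac{d+1}\pi+2\Big)h_K\|\rho\nabla h\|\,\|g\| .
\]
If $v$ is harmonic and $\chi$ is Lipschitz and vanishes on $\partial K$, then $\|\nabla(\chi v)\|=\|v\nabla\chi\|$. Applying this with $\chi=\rho^2$ to the components of $\nabla h$, we obtain
\[
\|\rho\nabla h\|^2=-(h,\nabla\cdot(\rho^2\nabla h))\le N(h)\,\frac2{r_K}\|\rho\nabla h\| .
\]
The claim follows since $2(4/\pi+2)<7$.

Step 2. Decompose $q=\Delta\chi+h$ orthogonally in $L^2(K)$, with $\chi\in H_0^2(K)$. Then $h$ is harmonic and has mean zero. Let $\vv_h\in H_0^1(K)^d$ satisfy $(\nabla\vv_h,\nabla\vv)=(h,\nabla\cdot\vv)$ for all $\vv\in H_0^1(K)^d$. The corresponding representative of $\Delta\chi$ is $\nabla\chi$, and $(\nabla\vv_h,\nabla\nabla\chi)=(h,\Delta\chi)=0$. Thus $N(q)^2=\|\Delta\chi\|^2+N(h)^2$, and Step 1 concludes the proof.
\end{proof}

Let $\beta$ be the largest number with $\beta\|\phi\|\le\sup_{\xi\in\V}(\phi,\nabla\cdot\xi)/\|\nabla\xi\|$ for all $\phi\in Q$. The two--level argument of Boland and Nicolaides \cite{BN} turns Lemma~\ref{le:simplex} into a computable bound for $\beta$.

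\begin{proposition}[computable inf--sup bound]\label{pr:beta}
Let $\T_0$ be any conforming simplicial partition of $\bar\Omega$ with at least two elements, and let $\mathtt N=7\max_{K\in\T_0}s_K$. Let $\beta_0$ be the discrete inf--sup constant of the pair $\V\cap\mathbb P_d(\T_0)^d$, $Q\cap\mathbb P_0(\T_0)$. Then
\[
\beta_\star:=\big(\mathtt N^2+(1+\mathtt N)^2\beta_0^{-2}\big)^{-1/2}\quad\text{satisfies}\quad\beta_\star\le\beta\le C\beta_\star,
\]
where $C$ depends only on $d$ and $\mathtt N$.
\end{proposition}

\begin{proof}
Let $\phi\in Q$ and let $N$ be the supremum in the definition of $\beta$. Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the elementwise mean. Lemma~\ref{le:simplex} gives $\z\in\V$ with $\nabla\cdot\z=\phi_1$ and $\|\nabla\z\|\le\mathtt N\|\phi_1\|$. As $\|\phi_1\|^2=(\phi,\nabla\cdot\z)$, we get $\|\phi_1\|\le\mathtt NN$. Next, $\beta_0\|\phi_0\|\le N+\|\phi_1\|\le(1+\mathtt N)N$. This proves $\beta_\star\le\beta$.

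The Scott--Zhang operator corrected by face bubbles is a Fortin operator for the discrete pair, and its norm depends only on $d$ and $\mathtt N$. Hence $\beta\le C\beta_0$. Since $\beta\le1$, the upper bound follows.
\end{proof}

The number $\beta_0^2$ is the smallest eigenvalue of a matrix pencil. It needs to be computed only once, for instance on the initial mesh. From now on $\beta_\star$ denotes the number above, or any better lower bound for $\beta$ that is available.

\section{Optimal control problem: optimality and stability}\label{s:ocp}

We introduce the forms
\[
\A(\xi,\zeta)=\varepsilon(\nabla\xi,\nabla\zeta)+(\kappa\xi+\cn\xi,\zeta),\qquad
\C(\xi,\zeta)=\A(\zeta,\xi),\qquad \B(\zeta,\phi)=(\phi,\nabla\cdot\zeta).
\]
On $\V$, the form $\C$ is $\A$ with $\cc$ replaced by $-\cc$. Let $\mathbf U_{ad}$ be the set of fields in $L^2(\Omega)^d$ that satisfy \eqref{eq:box}. Problem \eqref{eq:min}--\eqref{eq:box} has a unique solution, which is characterized as follows \cite[section 3]{AOR}: $(\bar\y,\bar p,\bar\w,\bar q,\bar\uu)\in\V\times Q\times\V\times Q\times\mathbf U_{ad}$ and
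\begin{equation}\label{eq:os}
\begin{aligned}
\A(\bar\y,\zeta)-\B(\zeta,\bar p)&=(\ff+\bar\uu,\zeta),&\B(\bar\y,\phi)&=0,\\
\C(\bar\w,\zeta)+\B(\zeta,\bar q)&=(\bar\y-\y_\Omega,\zeta),&\B(\bar\w,\phi)&=0,\\
(\bar\w+\vartheta\bar\uu,\uu-\bar\uu)&\ge0
\end{aligned}
\end{equation}
for all $(\zeta,\phi,\uu)\in\V\times Q\times\mathbf U_{ad}$. The last line says that $\bar\uu=\Pi(-\bar\w/\vartheta)$, where $\Pi$ is the pointwise projection onto $[\mathbf a,\mathbf b]$.

We call a pair $(\sigma,\Lambda)$ with $\sigma\ge\kappa$ and $\Lambda\ge1$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\tn{\xi}\le\Lambda\sup_{0\ne\zeta\in\V_0}\frac{\A(\xi,\zeta)}{\tn{\zeta}}\qquad\forall\xi\in\V_0 .
\end{equation}
The pair $(\kappa,1)$ is always admissible, because $\A(\xi,\xi)=\varepsilon\|\nabla\xi\|^2+\kappa\|\xi\|^2$. Section~\ref{s:flows} provides pairs with $\sigma>\kappa$. We fix an admissible pair and set
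\[
\Theta=\beta_\star^{-1}\Big((1+\Lambda)\sqrt{\varepsilon+\sigma\mathtt C_P^2}+\Lambda\Cs c_\infty\Big).
\]

\begin{lemma}[stability]\label{le:stab}
Let $F\in\V^*$ and $(\xi,\phi)\in\V_0\times Q$. If $\A(\xi,\cdot)-\B(\cdot,\phi)=F$ or $\C(\xi,\cdot)+\B(\cdot,\phi)=F$ on $\V$, then $\tn{\xi}\le\Lambda\|F\|_*$ and $\|\phi\|\le\Theta\|F\|_*$.
\end{lemma}

\begin{proof}
For $\A$ the first bound is \eqref{eq:adm}. For $\C$, let $\zeta\in\V_0$ be such that $\A(\zeta,\cdot)$ is, on $\V_0$, the $\tn{\cdot}$ inner product with $\xi$. Then $\tn{\zeta}\le\Lambda\tn{\xi}$ and $\tn{\xi}^2=\C(\xi,\zeta)=\langle F,\zeta\rangle$, which gives the same bound. In both cases, integrating the convective term by parts shows that
\[
|\B(\zeta,\phi)|\le(\|F\|_*+\tn{\xi})\tn{\zeta}+c_\infty\|\xi\|\,\|\nabla\zeta\|\le\beta_\star\Theta\|F\|_*\|\nabla\zeta\|\qquad\forall\zeta\in\V .
\]
The second bound follows since $\beta_\star\le\beta$.
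\end{proof}

\section{Finite element discretization}\label{s:fem}

We use the optimize--then--discretize schemes of \cite{AOR}. Let $\V(\T)\subset\V$ and $Q(\T)\subset Q$ consist of piecewise polynomials of degree at most $k$, with $\V\cap\mathbb P_1(\T)^d\subset\V(\T)$, and let $\mathbf U_{ad}(\T)\subset\mathbf U_{ad}$. We suppose that $\bar\y_\T,\bar\w_\T\in\V(\T)$, $\bar p_\T,\bar q_\T\in Q(\T)$ and $\bar\uu_\T\in\mathbf U_{ad}(\T)$ satisfy
\begin{equation}\label{eq:fem}
\begin{aligned}
\A(\bar\y_\T,\zeta)-\B(\zeta,\bar p_\T)+\mathcal S(\zeta)&=(\ff+\bar\uu_\T,\zeta),&\B(\bar\y_\T,\phi)+\mathcal H(\phi)&=0,\\
\C(\bar\w_\T,\zeta)+\B(\zeta,\bar q_\T)+\mathcal Q(\zeta)&=(\bar\y_\T-\y_\Omega,\zeta),&\B(\bar\w_\T,\phi)+\mathcal K(\phi)&=0,\\
(\bar\w_\T+\vartheta\bar\uu_\T,\uu-\bar\uu_\T)&\ge0
\end{aligned}
\end{equation}
for all $(\zeta,\phi,\uu)\in\V(\T)\times Q(\T)\times\mathbf U_{ad}(\T)$. The stabilization terms $\mathcal S,\mathcal H,\mathcal Q,\mathcal K$ are linear functionals that may depend on the discrete solution and the data. They may vanish, and they need not be related to one another.

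We now describe the closest earlier work. On the control side, the reduction of the error to auxiliary state and adjoint problems is formalized in \cite{KRS}. Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW} improved the dependence on $\vartheta$ by retaining the observation error in the monotonicity argument. We use the same device and claim no novelty for our orders in $\vartheta$. Their bounds involve the continuity and inf--sup constants of the state operator, which are the quantities at issue here. Robust estimators for the control of scalar convection--reaction--diffusion equations are given in \cite{AORs}, building on \cite{V,TV}.

For the Oseen equations without control, a robust estimator for divergence--conforming discontinuous Galerkin methods is analyzed in \cite{KK}; such methods are applied to control problems in \cite{SK}. Afzal, Ahmed and John \cite{AAJ} treat a conforming stabilized method and prove robustness in the norm of the a priori analysis, under hypotheses that compare interpolation errors with the unknown error. To our knowledge, none of these results gives a guaranteed bound for \eqref{eq:fem}.

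For the Stokes velocity, the global inf--sup constant has been traded for local ones in \cite{Repin,LM}. Verified bounds for $\beta$ were recently obtained by Liu for polygons \cite{Liu2} and for polyhedra with axis--parallel faces \cite{Liu3}. Where they apply they should be preferred to Proposition~\ref{pr:beta}, which is cruder but covers every Lipschitz polytope.

\section{A posteriori error analysis}\label{s:apost}

\subsection{Reliability analysis}
Let $\ee_\y=\bar\y-\bar\y_\T$, and define $e_p,\ee_\w,e_q,\ee_\uu$ in the same way. For a fixed $\varrho\ge0$ and a union of elements $D$, the error is
\[
E_D^2=\tn{\ee_\y}_D^2+\varrho\|e_p\|_D^2+\tn{\ee_\w}_D^2+\varrho\|e_q\|_D^2+\|\ee_\uu\|_D^2 .
\]
Let $(\hat\y,\hat p)\in\V\times Q$ solve the first line of \eqref{eq:os} with $\bar\uu_\T$ in place of $\bar\uu$. Let $(\hat\w,\hat q)\in\V\times Q$ solve the second line with $\bar\y_\T$ in place of $\bar\y$.

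\medskip
\textbf{Assumption 1.} The numbers $\eta_\y,\eta_p$ satisfy $\tn{\hat\y-\bar\y_\T}\le\eta_\y$ and $\|\hat p-\bar p_\T\|\le\eta_p$.

\textbf{Assumption 2.} The numbers $\eta_\w,\eta_q$ satisfy $\tn{\hat\w-\bar\w_\T}\le\eta_\w$ and $\|\hat q-\bar q_\T\|\le\eta_q$.
\medskip

We put $\tilde\uu=\Pi(-\bar\w_\T/\vartheta)$, $\eta_{\uu,K}=\|\tilde\uu-\bar\uu_\T\|_K$ and $\eta_\uu=\|\tilde\uu-\bar\uu_\T\|$. We also define
\[
\mathtt M=\Lambda\Cs^2,\qquad\mathfrak m=\min\Big\{\frac{\mathtt M}\vartheta,\frac1{2\sqrt\vartheta}\Big\},\qquad\mathtt D=2\Cs^2(\Lambda^2+\varrho\Theta^2),
\]
and
\begin{align*}
\mathfrak C_\y&=2+8(1+\mathtt D)\mathfrak m^2\Cs^2+2\mathtt D\Cs^2,\\
\mathfrak C_\w&=2+4(1+\mathtt D)\vartheta^{-2}\Cs^2+4\mathtt D\mathfrak m^2\Cs^2,\\
\mathfrak C_\uu&=(1+\mathtt D)(2+8\mathfrak m^2\mathtt M^2)+4\mathtt D\mathtt M^2 .
\end{align*}

\begin{theorem}[global reliability]\label{th:rel}
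If $(\sigma,\Lambda)$ is admissible and \textbf{Assumptions 1} and \textbf{2} hold, then
\begin{equation}\label{eq:rel}
E_\Omega^2\le\Upsilon^2:=\mathfrak C_\y\eta_\y^2+2\varrho\eta_p^2+\mathfrak C_\w\eta_\w^2+2\varrho\eta_q^2+\mathfrak C_\uu\eta_\uu^2 .
\end{equation}
\end{theorem}

\begin{proof}
The proof has three steps.

Step 1. Let $S$ and $S^*$ map a force in $L^2(\Omega)^d$ to the velocity of the state and of the adjoint equations, respectively. They are adjoint to each other in $L^2(\Omega)^d$. By Lemma~\ref{le:stab} and \eqref{eq:Cs}, their norms on that space are at most $\mathtt M$. Set
\[
\bg=\bar\uu-\tilde\uu,\qquad\bk=\hat\y-\bar\y_\T+S(\tilde\uu-\bar\uu_\T),\qquad\bl=\hat\w-\bar\w_\T .
\]
Then $\ee_\y=S\bg+\bk$ and $\ee_\w=S^*\ee_\y+\bl$, while $\|\bk\|\le\Cs\eta_\y+\mathtt M\eta_\uu$ and $\|\bl\|\le\Cs\eta_\w$. Adding the variational inequalities that characterize $\bar\uu$ and $\tilde\uu$ yields
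\begin{equation}\label{eq:mono}
\vartheta\|\bg\|^2\le-(\ee_\w,\bg)=-(\ee_\y,S\bg)-(\bl,\bg).
\end{equation}
Substituting $S\bg=\ee_\y-\bk$, we obtain
\begin{equation}\label{eq:mono2}
\vartheta\|\bg\|^2+\|\ee_\y\|^2\le\|\bk\|\,\|\ee_\y\|+\|\bl\|\,\|\bg\| .
\end{equation}

Step 2. We claim that
\begin{equation}\label{eq:claim}
\|\bg\|\le\vartheta^{-1}\|\bl\|+\mathfrak m\|\bk\|,\qquad\|\ee_\y\|\le\|\bk\|+\mathfrak m\|\bl\| .
\end{equation}
By \eqref{eq:mono2}, $\vartheta\|\bg\|^2-\|\bl\|\|\bg\|\le\|\bk\|^2/4$ and $\|\ee_\y\|^2-\|\bk\|\|\ee_\y\|\le\|\bl\|^2/(4\vartheta)$. For nonnegative numbers, $x^2-ax\le b^2$ implies $x\le a+b$. This gives \eqref{eq:claim} with $1/(2\sqrt\vartheta)$ in place of $\mathfrak m$.

It remains to obtain \eqref{eq:claim} with $\mathtt M/\vartheta$. The first bound follows from \eqref{eq:mono}, since $-(\ee_\y,S\bg)\le-(\bk,S\bg)\le\mathtt M\|\bk\|\|\bg\|$. For the second we may assume $\|\ee_\y\|>\|\bk\|$. Then \eqref{eq:mono2} gives $\|\bg\|\le\|\bl\|/\vartheta$, and we use $\|\ee_\y\|\le\|\bk\|+\mathtt M\|\bg\|$. This proves \eqref{eq:claim}. Consequently,
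\begin{equation}\label{eq:L2}
\begin{aligned}
\|\ee_\uu\|^2&\le2\eta_\uu^2+4\vartheta^{-2}\Cs^2\eta_\w^2+8\mathfrak m^2(\Cs^2\eta_\y^2+\mathtt M^2\eta_\uu^2),\\
\|\ee_\y\|^2&\le2\Cs^2\eta_\y^2+4\mathtt M^2\eta_\uu^2+4\mathfrak m^2\Cs^2\eta_\w^2 .
\end{aligned}
\end{equation}

Step 3. Lemma~\ref{le:stab} applies to $(\bar\y-\hat\y,\bar p-\hat p)$ with $\|F\|_*\le\Cs\|\ee_\uu\|$, and to $(\bar\w-\hat\w,\bar q-\hat q)$ with $\|F\|_*\le\Cs\|\ee_\y\|$. By the triangle inequality,
\[
E_\Omega^2\le2\eta_\y^2+2\eta_\w^2+2\varrho(\eta_p^2+\eta_q^2)+(1+\mathtt D)\|\ee_\uu\|^2+\mathtt D\|\ee_\y\|^2 .
\]
Inserting \eqref{eq:L2} gives \eqref{eq:rel}.
\end{proof}

\begin{remark}[comparison with \cite{AOR}]\label{rk:compare}
Take $(\sigma,\Lambda)=(\kappa,1)$ and the same lower bound for $\beta$ as in \cite{AOR}. The error and the assumptions are then those of \cite[Theorem 5.1]{AOR}. The constants there are expressed through
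\[
C=\min\{\mathtt C_P\varepsilon^{-1/2},\kappa^{-1/2}\},\qquad\mu=4\vartheta^{-2},\qquad\omega=\beta_\star^{-2}(\varepsilon+\kappa\mathtt C_P^2)(2+Cc_\infty\varepsilon^{-1/2})^2 .
\]
Since $\Cs\le C$, $\Theta^2\le\omega$ and $4\mathfrak m^2\le\mu C^4$, we have
\begin{align*}
\mathfrak C_\y&\le2+2\mu C^6+4(1+\varrho\omega)(C^4+\mu C^8),\\
\mathfrak C_\w&\le2+\mu C^2+2\mu(1+\varrho\omega)(C^4+C^8),\\
\mathfrak C_\uu&\le2+2\mu C^8+4(1+\varrho\omega)(C^2+2C^6+\mu C^{10}).
\end{align*}
The constants of \cite{AOR} exceed these right--hand sides by $\mu(1+\varrho\omega)$ times $8C^{12}$, $2C^8$ and $8C^{14}$, respectively.

Now let $\varrho>0$, $\cc\ne\mathbf 0$ and $\varepsilon\to0$. For $\kappa>0$ the constants of \cite{AOR} grow like $\varepsilon^{-1}$, while ours are bounded. For $\kappa=0$ they grow like $\varepsilon^{-7},\varepsilon^{-5},\varepsilon^{-8}$, while ours grow like $\varepsilon^{-3},\varepsilon^{-3},\varepsilon^{-4}$. With the pairs of section~\ref{s:flows}, ours are bounded in this case too.
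\end{remark}

\subsection{Fully computable estimators}
We now construct numbers that satisfy \textbf{Assumptions 1} and \textbf{2}. The main point is to lift the divergence of the discrete velocities element by element, and to localize the convective derivative of the lifting together with the momentum residual. This keeps both $\beta$ and the continuity constant of $\A$ out of the velocity estimators.

Let $\vv^\st=\bar\y_\T$ and $\vv^\ad=\bar\w_\T$. For $\zeta\in\V$ define
\begin{align*}
\langle r^\st,\zeta\rangle&=(\ff+\bar\uu_\T,\zeta)-\A(\bar\y_\T,\zeta)+\B(\zeta,\bar p_\T),\\
\langle r^\ad,\zeta\rangle&=(\bar\y_\T-\y_\Omega,\zeta)-\C(\bar\w_\T,\zeta)-\B(\zeta,\bar q_\T).
\end{align*}
For $\varsigma\in\{\st,\ad\}$, integration by parts gives
\begin{equation}\label{eq:rep}
\langle r^\varsigma,\zeta\rangle=\sum_{K\in\T}(\R^\varsigma,\zeta)_K+\sum_{\gamma\in\F_I}(\J^\varsigma,\zeta)_\gamma,
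\end{equation}
where, on each element and each interior face,
\begin{align*}
\R^\st&=\ff+\bar\uu_\T+\varepsilon\Delta\bar\y_\T-\cn\bar\y_\T-\kappa\bar\y_\T-\nabla\bar p_\T,\\
\R^\ad&=\bar\y_\T-\y_\Omega+\varepsilon\Delta\bar\w_\T+\cn\bar\w_\T-\kappa\bar\w_\T+\nabla\bar q_\T,\\
\J^\st&=\sum_{K\subset\Omega_\gamma}(\bar p_\T I-\varepsilon\nabla\bar\y_\T)|_K\,\n_K,\qquad
\J^\ad=-\sum_{K\subset\Omega_\gamma}(\bar q_\T I+\varepsilon\nabla\bar\w_\T)|_K\,\n_K .
\end{align*}

The stabilization enters through two \emph{correctors}: a matrix field $\mathbb S^\varsigma\in L^2(\Omega)^{d\times d}$ and a field $\bt^\varsigma\in\V\cap\mathbb P_d(\T)^d$ such that
\begin{equation}\label{eq:corr}
\langle r^\varsigma,\zeta\rangle=(\mathbb S^\varsigma,\nabla\zeta)\quad\forall\zeta\in\V\cap\mathbb P_1(\T)^d,\qquad
\int_K\nabla\cdot(\vv^\varsigma-\bt^\varsigma)=0\quad\forall K\in\T .
\end{equation}
Computable correctors always exist. One may take for $\mathbb S^\varsigma$ the gradient of the solution of a discrete Poisson problem. For $\bt^\varsigma$ one may apply to all of $\T$ the following observation, which is proved by removing the leaves of a spanning tree one at a time.
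\begin{itemize}
\item[(R)] Let numbers $g_K$ with zero sum be given on a face--connected set of elements. Then there is a combination $\bt$ of the fields $|\gamma|^{-1}b_\gamma\n_\gamma$, over faces shared by two of these elements, with $\int_K\nabla\cdot\bt=g_K$ and with coefficients bounded by $\sum_K|g_K|$.
\end{itemize}
For common schemes the correctors are obtained locally; see section~\ref{s:schemes}.

Omitting the index $\varsigma$, we define
\begin{align*}
\Xi_K&=\max\{\|\nabla\bt\|_K,h_K^{-1}\|\bt\|_K\}+7s_K\|\nabla\cdot(\vv-\bt)\|_K,\qquad Z_K^2=(\varepsilon+\sigma h_K^2)\,\Xi_K^2,\\
\Psi_K^2&=(d+1)\sum_{i\in\mathcal V_K}\Big(2\alpha_i^2\big(\|\psi_i\R-\mathbb S\nabla\psi_i\|_K+c_\infty s_K\Xi_K\big)^2+\mathtt T_i^2\sum_{\gamma\in\F_K}\|\psi_i\J\|_\gamma^2\Big),
\end{align*}
and $Z^2=\sum_KZ_K^2$, $\Psi^2=\sum_K\Psi_K^2$.

\begin{theorem}[guaranteed upper bound]\label{th:comp}
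Let $(\sigma,\Lambda)$ be admissible and let the correctors satisfy \eqref{eq:corr}. Define
\[
\eta_{\y,K}^2=2\Lambda^2\Psi_{\st,K}^2+2(1+\Lambda)^2Z_{\st,K}^2,\qquad\eta_{p,K}^2=2\Theta^2(\Psi_{\st,K}^2+Z_{\st,K}^2),
\]
and define $\eta_{\w,K},\eta_{q,K}$ by the same formulas with $\ad$ in place of $\st$. Then \textbf{Assumptions 1} and \textbf{2} hold with $\eta_\y^2=\sum_K\eta_{\y,K}^2$, and likewise for $p$, $\w$ and $q$. Hence
\[
E_\Omega^2\le\Upsilon^2=\sum_{K\in\T}\Upsilon_K^2,\qquad
\Upsilon_K^2:=\mathfrak C_\y\eta_{\y,K}^2+2\varrho\eta_{p,K}^2+\mathfrak C_\w\eta_{\w,K}^2+2\varrho\eta_{q,K}^2+\mathfrak C_\uu\eta_{\uu,K}^2 .
\]
If $\varrho=0$, then $\Upsilon$ does not involve $\beta_\star$. Moreover,
\begin{equation}\label{eq:extra}
\|r^\varsigma\|_*\le\Psi_\varsigma,\qquad c_\infty\|\nabla\cdot\vv^\varsigma\|_*\le\Psi_\varsigma .
\end{equation}
\end{theorem}

\begin{proof}
We treat the state equations. For the adjoint equations one changes the signs of $\cc$ and of the pressure.

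Step 1. By \eqref{eq:corr} and Lemma~\ref{le:simplex}, there are $\z_K\in H_0^1(K)^d$ with $\nabla\cdot\z_K=\nabla\cdot(\vv-\bt)$ on $K$ and $\|\nabla\z_K\|_K\le7s_K\|\nabla\cdot(\vv-\bt)\|_K$. Let $\z=\bt+\sum_K\z_K\in\V$. Since $\|\z_K\|_K\le h_K\|\nabla\z_K\|_K$, we have
\[
\nabla\cdot\z=\nabla\cdot\vv,\qquad\|\nabla\z\|_K\le\Xi_K,\qquad\|\z\|_K\le h_K\Xi_K,\qquad\tn{\z}\le Z .
\]
As $|\nabla\psi_i|\le1/(2r_K)$ on $K$ and $s_K\ge2$, it follows that
\begin{equation}\label{eq:psiz}
\|\nabla(\psi_i\z)\|_K\le s_K\Xi_K .
\end{equation}

Step 2. Let $\zeta\in\V$ and $\mathcal I\zeta=\sum_i\psi_i\zeta^i\in\V\cap\mathbb P_1(\T)^d$. Because $\sum_i\nabla\psi_i=0$, \eqref{eq:corr} gives
\[
\langle r,\mathcal I\zeta\rangle=(\mathbb S,\nabla\mathcal I\zeta)=-\sum_i(\mathbb S\nabla\psi_i,\zeta-\zeta^i)_{\omega_i}.
\]
The field $\psi_i\z$ vanishes on $\partial\omega_i$ and $\cc$ is solenoidal, so $\cn(\psi_i\z)$ has mean zero on $\omega_i$. Using $\zeta-\mathcal I\zeta=\sum_i\psi_i(\zeta-\zeta^i)$ and \eqref{eq:rep}, we arrive at
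\begin{multline*}
\langle r,\zeta\rangle+(\cn\z,\zeta)=\sum_i\Big(\big(\psi_i\R-\mathbb S\nabla\psi_i+\cn(\psi_i\z),\zeta-\zeta^i\big)_{\omega_i}\\
+\sum_{\gamma\in\F_I,\ \gamma\ni i}(\psi_i\J,\zeta-\zeta^i)_\gamma\Big).
\end{multline*}
We apply Lemma~\ref{le:patch}, \eqref{eq:psiz} and the Cauchy--Schwarz inequality. Each element lies in $d+1$ patches and each interior face in two elements. Therefore
\[
\|r+\cn\z\|_*\le\Psi .
\]
The same computation without $\z$ gives the first bound in \eqref{eq:extra}. The second follows in the same way from
\[
(\nabla\cdot\vv,\chi)=\sum_i(\nabla\cdot(\psi_i\z),\chi-\chi^i)_{\omega_i}\qquad\forall\chi\in H_0^1(\Omega)
\]
and $\|\nabla\cdot(\psi_i\z)\|\le\|\nabla(\psi_i\z)\|$.

Step 3. The pair $(\hat\y-\bar\y_\T+\z,\hat p-\bar p_\T)$ belongs to $\V_0\times Q$. It satisfies the hypothesis of Lemma~\ref{le:stab} with $F=r+\A(\z,\cdot)$, and $\|F\|_*\le\Psi+Z$ by Steps 1 and 2. Thus
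\[
\tn{\hat\y-\bar\y_\T}\le\Lambda\Psi+(1+\Lambda)Z,\qquad\|\hat p-\bar p_\T\|\le\Theta(\Psi+Z).
\]
Squaring gives \textbf{Assumption 1}. Theorem~\ref{th:rel} completes the proof.
\end{proof}

With $(\sigma,\Lambda)=(\kappa,1)$ and Proposition~\ref{pr:beta}, the estimator $\Upsilon$ contains no unknown constant, whatever the domain and the coefficients.

\subsection{Efficiency analysis}
For $K\in\T$ we set
\[
\alpha_K=\min\{h_K\varepsilon^{-1/2},\sigma^{-1/2}\},\qquad\lambda_K=\varepsilon+c_\infty h_K+\sigma h_K^2,\qquad\mu_K=\alpha_K\lambda_K/h_K,
\]
with $0^{-1/2}=\infty$. Up to a factor $2$, we have $\mu_K\simeq h_K/\alpha_K+c_\infty\alpha_K$ and $h_K/\alpha_K\simeq(\varepsilon+\sigma h_K^2)^{1/2}$. We define
\[
\res_{\varsigma,K}^2=\alpha_K^2\|\R^\varsigma\|_K^2+\frac{\alpha_K}{\sqrt\varepsilon}\sum_{\gamma\in\F_K}\|\J^\varsigma\|_\gamma^2+\mu_K^2\|\nabla\cdot\vv^\varsigma\|_K^2 .
\]
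Let $\hat\T_K$ be the set of elements that touch $K$, and let $D_K$ be the union of the elements that touch a member of $\hat\T_K$. As in the scalar analysis of \cite{TV}, we ask that the stabilization be dominated by the residuals.

\medskip
\textbf{Assumption 3.} For $\varsigma\in\{\st,\ad\}$ and all $K\in\T$,
\[
h_K^{-1}\big(\alpha_K\|\mathbb S^\varsigma\|_K+\mu_K\|\bt^\varsigma\|_K\big)\lesssim\sum_{K'\in\hat\T_K}\res_{\varsigma,K'} .
\]

The augmented error and the oscillation are
\begin{align*}
\mathcal E_D^2&=E_D^2+\|\cn\ee_\y+\nabla e_p\|_{*,D}^2+\|\cn\ee_\w+\nabla e_q\|_{*,D}^2\\
&\qquad+c_\infty^2\big(\|\nabla\cdot\ee_\y\|_{*,D}^2+\|\nabla\cdot\ee_\w\|_{*,D}^2\big),\\
\osc_D^2&=\sum_\varsigma\sum_{K\subset D}\alpha_K^2\|\R^\varsigma-\Pi_K\R^\varsigma\|_K^2,
\end{align*}
where $\Pi_K$ is the $L^2(K)$ projection onto polynomials of degree at most $k$. Below, $\mathfrak C$ denotes a constant that depends only on upper bounds for
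\begin{equation}\label{eq:four}
\Lambda,\qquad\Cs,\qquad\vartheta^{-1},\qquad\varrho\Theta^2 .
\end{equation}

\begin{theorem}[local efficiency]\label{th:eff}
In the setting of Theorem~\ref{th:comp}, let \textbf{Assumption 3} hold. Then, for all $K\in\T$,
\[
\Upsilon_K^2\lesssim\mathfrak C\big(\mathcal E_{D_K}^2+\|\ee_\y\|_{D_K}^2+\|\ee_\w\|_K^2+\osc_{D_K}^2\big).
\]
\end{theorem}

\begin{proof}
Step 1. For $i\in\mathcal V_K$ we have $\mathtt C_i\lesssim h_K$, and hence $\alpha_i\lesssim\alpha_K$ and $\mathtt T_i^2\lesssim\alpha_K\varepsilon^{-1/2}$. An inverse inequality gives $\Xi_K\lesssim\|\nabla\cdot\vv\|_K+h_K^{-1}\|\bt\|_K$. With \textbf{Assumption 3}, we conclude that
\[
\Psi_K+Z_K\lesssim\res_K+h_K^{-1}\big(\alpha_K\|\mathbb S\|_K+\mu_K\|\bt\|_K\big)\lesssim\sum_{K'\in\hat\T_K}\res_{K'} .
\]

Step 2. We bound the momentum residuals with Verf\"urth's bubble functions \cite{V}. Let $b_K$ be the element bubble. The field $\zeta=b_K\Pi_K\R$ satisfies $\tn{\zeta}_K\lesssim\alpha_K^{-1}\|\Pi_K\R\|_K$. Testing \eqref{eq:rep} with it gives
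\[
\alpha_K\|\R\|_K\lesssim\|r\|_{*,K}+\osc_K .
\]
For $\gamma\in\F_K$, multiply a polynomial extension of $\J$ by $b_\gamma$. Then compress both elements of $\Omega_\gamma$ affinely by the factor $\sqrt\varepsilon\alpha_K/h_K\le1$, keeping $\gamma$ fixed and moving the opposite vertices toward its barycenter. The transported field $\zeta\in H_0^1(\Omega_\gamma)^d$ satisfies
\[
\|\J\|_\gamma^2\lesssim(\J,\zeta)_\gamma,\qquad\|\zeta\|^2\lesssim\sqrt\varepsilon\,\alpha_K\|\J\|_\gamma^2,\qquad\tn{\zeta}^2\lesssim\frac{\sqrt\varepsilon}{\alpha_K}\|\J\|_\gamma^2 .
\]
Testing \eqref{eq:rep} with it yields
\[
\alpha_K^{1/2}\varepsilon^{-1/4}\|\J\|_\gamma\lesssim\|r\|_{*,\Omega_\gamma}+\alpha_K\|\R\|_{\Omega_\gamma}\lesssim\|r\|_{*,\Omega_\gamma}+\osc_{\Omega_\gamma}.
\]

Step 3. Let $\ee$ be the velocity error associated with $\vv$, and let $g=\nabla\cdot\vv=-\nabla\cdot\ee$. Then $\|g\|_K\lesssim\|\nabla\ee\|_K$. Since $g$ is a polynomial on $K$,
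\[
\|g\|_K^2\lesssim(g,b_Kg)_K=(\ee,\nabla(b_Kg))_K .
\]
This gives both $\alpha_K\|g\|_K\lesssim\|g\|_{*,K}$ and $h_K\|g\|_K\lesssim\|\ee\|_K$. Therefore
\[
\mu_K\|\nabla\cdot\vv\|_K\lesssim\tn{\ee}_K+c_\infty\|\nabla\cdot\ee\|_{*,K}.
\]

Step 4. By \eqref{eq:os}, for all $\zeta\in\V$,
\begin{equation}\label{eq:erreq}
\begin{aligned}
\langle r^\st,\zeta\rangle&=\varepsilon(\nabla\ee_\y,\nabla\zeta)+\kappa(\ee_\y,\zeta)+\langle\cn\ee_\y+\nabla e_p,\zeta\rangle-(\ee_\uu,\zeta),\\
\langle r^\ad,\zeta\rangle&=\varepsilon(\nabla\ee_\w,\nabla\zeta)+\kappa(\ee_\w,\zeta)-\langle\cn\ee_\w+\nabla e_q,\zeta\rangle-(\ee_\y,\zeta).
\end{aligned}
\end{equation}
Hence $\|r^\varsigma\|_{*,D}\le2\mathcal E_D+\Cs(\|\ee_\uu\|_D+\|\ee_\y\|_D)$. Finally, $\Pi$ is nonexpansive, so $\eta_{\uu,K}\le\|\ee_\uu\|_K+\vartheta^{-1}\|\ee_\w\|_K$. The coefficients of $\Psi_{\varsigma,K}^2$, $Z_{\varsigma,K}^2$ and $\eta_{\uu,K}^2$ in $\Upsilon_K^2$ are bounded in terms of \eqref{eq:four}, so the four steps prove the theorem.
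\end{proof}

\begin{corollary}[two--sided estimate]\label{co:two}
Under the hypotheses of Theorem~\ref{th:eff},
\begin{equation}\label{eq:two}
E_\Omega\le\Upsilon,\qquad\mathcal E_\Omega\le\mathfrak C\,\Upsilon,\qquad\Upsilon\lesssim\mathfrak C\,(\mathcal E_\Omega+\osc_\Omega).
\end{equation}
In particular, let $\kappa\ge\kappa_0>0$ and $(\sigma,\Lambda)=(\kappa,1)$.
\begin{enumerate}
\item[(a)] If $\varrho=0$, then $\mathfrak C$ depends only on $\kappa_0$ and $\vartheta$.
\item[(b)] If $\varrho>0$, then $\mathfrak C$ depends in addition only on upper bounds for $\varrho$, $\varepsilon$, $\kappa$, $c_\infty$, $\mathtt C_P$ and $\beta_\star^{-1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first estimate is Theorem~\ref{th:comp}. The second follows from it, \eqref{eq:erreq}, \eqref{eq:extra} and $\Psi_\varsigma\le\Upsilon$. For the third, let $F$ be any functional and $\zeta_K$ its Riesz representative in $H_0^1(D_K)$. The sets $D_K$ have bounded overlap, so
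\[
\sum_K\|F\|_{*,D_K}^2=\Big\langle F,\sum_K\zeta_K\Big\rangle\lesssim\|F\|_*\Big(\sum_K\|F\|_{*,D_K}^2\Big)^{1/2}.
\]
Thus $\sum_K\mathcal E_{D_K}^2\lesssim\mathcal E_\Omega^2$, and we sum the estimate of Theorem~\ref{th:eff} using \eqref{eq:Cs}. Statements (a) and (b) follow from $\Cs\le\kappa_0^{-1/2}$ and the definition of $\Theta$.
\end{proof}

For $\varrho>0$ and fixed data, $\mathcal E_\Omega$ is bounded by a multiple of $E_\Omega$. Thus \eqref{eq:two} also contains efficiency in the sense of \cite{AOR}.

\section{Particular examples}\label{s:ex}

\subsection{Stabilized schemes}\label{s:schemes}
Consider streamline--diffusion and grad--div stabilization,
\begin{align*}
\mathcal S(\zeta)&=\sum_K\big(-\tau_K(\R^\st,\cn\zeta)_K+\tau_K'(\nabla\cdot\bar\y_\T,\nabla\cdot\zeta)_K\big),\\
\mathcal Q(\zeta)&=\sum_K\big(\tau_K(\R^\ad,\cn\zeta)_K+\tau_K'(\nabla\cdot\bar\w_\T,\nabla\cdot\zeta)_K\big),
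\end{align*}
together with one of the following choices, where $[\cdot]$ denotes the jump.
\begin{itemize}
\item[(D)] $Q(\T)=Q\cap\mathbb P_l(\T)$ with $l\ge0$, and
\[
\mathcal H(\phi)=\sum_{\gamma\in\F_I}\tau_\gamma h_\gamma([\bar p_\T],[\phi])_\gamma,\qquad\mathcal K(\phi)=-\sum_{\gamma\in\F_I}\tau_\gamma h_\gamma([\bar q_\T],[\phi])_\gamma .
\]
\item[(C)] $Q(\T)=Q\cap\mathbb P_l(\T)\cap H^1(\Omega)$ with $l\ge1$, and
\[
\mathcal H(\phi)=-\sum_K\tau_K(\R^\st,\nabla\phi)_K,\qquad\mathcal K(\phi)=-\sum_K\tau_K(\R^\ad,\nabla\phi)_K .
\]
\end{itemize}
The parameters are nonnegative and may differ between the state and adjoint equations. We require that
\begin{equation}\label{eq:tau}
\tau_K\lesssim h_K^2/\lambda_K,\qquad\tau_K'\lesssim\lambda_K,\qquad\tau_\gamma\lesssim1/\lambda_K\quad(\gamma\in\F_K).
\end{equation}
This includes unstabilized methods such as Taylor--Hood. It also includes the method used in \cite[sections 6 and 7]{AOR}, with $\tau_K=h_K^2$, $\tau_K'=0$ and $\tau_\gamma=1$, with constants that depend only on an upper bound for $\lambda_K$.

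\begin{proposition}\label{pr:schemes}
If \eqref{eq:tau} holds, these schemes have locally computable correctors that satisfy \eqref{eq:corr} and \textbf{Assumption 3}.
\end{proposition}

\begin{proof}
We treat the state equations; the adjoint ones differ only in signs. By \eqref{eq:fem}, $r=\mathcal S$ on $\V(\T)$. We may therefore take $\mathbb S=-\tau_K\R\otimes\cc+\tau_K'(\nabla\cdot\vv)I$ on $K$, and \eqref{eq:tau} gives $h_K^{-1}\alpha_K\|\mathbb S\|_K\lesssim\res_K$. Note also that the discrete mass equation holds trivially for constant test functions.

In case (D) we use a flux correction in the spirit of \cite{BV}:
\[
\bt=-\sum_{\gamma\in\F_I}\tau_\gamma h_\gamma\,b_\gamma\,\frac1{|\gamma|}\int_\gamma\ \sum_{K\subset\Omega_\gamma}\bar p_\T|_K\,\n_K .
\]
Testing the mass equation with the indicator function of $K$ shows that \eqref{eq:corr} holds. By \eqref{eq:tau},
\[
h_K^{-1}\mu_K\|\bt\|_K\lesssim\alpha_Kh_K^{-1/2}\sum_{\gamma\in\F_K}\|[\bar p_\T]\|_\gamma .
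\]
The tangential derivatives of $\vv$ do not jump, so $|\J\cdot\n_\gamma|=|[\bar p_\T]-\varepsilon[\nabla\cdot\vv]|$. Hence
\[
\|[\bar p_\T]\|_\gamma\lesssim\|\J\|_\gamma+\varepsilon h_K^{-1/2}\|\nabla\cdot\vv\|_{\Omega_\gamma}.
\]
We conclude with $\alpha_K^2/h_K\le\alpha_K\varepsilon^{-1/2}$ and $\alpha_K\varepsilon/h_K\le\mu_K$.

In case (C), let $g_{i,K}=(\nabla\cdot\vv,\psi_i)_K-\tau_K(\R,\nabla\psi_i)_K$. The mass equation gives $\sum_{K\subset\omega_i}g_{i,K}=0$, while $\sum_{i\in\mathcal V_K}g_{i,K}=\int_K\nabla\cdot\vv$. Apply (R) on each patch and let $\bt$ be the sum of the resulting fields. Then \eqref{eq:corr} holds and, by scaling,
\[
\|\bt\|_K\lesssim\sum_{K'\in\hat\T_K}\big(h_{K'}\|\nabla\cdot\vv\|_{K'}+\tau_{K'}\|\R\|_{K'}\big).
\]
This suffices, since $h_K^{-1}\mu_K\tau_K\lesssim\alpha_K$.
\end{proof}

\subsection{Flows without reaction}\label{s:flows}
When $\kappa=0$, the quantities \eqref{eq:four} stay bounded as $\varepsilon\to0$ if there is an admissible pair with $\sigma>0$ that does not depend on $\varepsilon$. Some condition on $\cc$ is needed for this: if $\cc=\mathbf 0$, then \eqref{eq:adm} forces $\sigma\|\xi\|^2\le\Lambda^2\varepsilon\|\nabla\xi\|^2$ on $\V_0$. For a guaranteed bound the pair must also be explicit.

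For scalar equations one tests with a weighted solution; see \cite{AM}. Here the weighted field has to be made solenoidal, which destroys its boundary condition. We restore the latter in a layer of width $\varepsilon/c_\infty$, as in Kato's corrector argument \cite{Kato}. For $\delta>0$ and $\w\in L^2(\Omega)^d$, define the norm
\[
|\w|_\delta=\inf_{\zeta\in\V}\big(\|\w-\zeta\|+\delta\|\nabla\zeta\|\big).
\]

\begin{lemma}[boundary layer correction]\label{le:layer}
Let $\Omega$ be convex, with diameter $\ell$ and inradius $r$. Let $\mathtt K_1=2+3\ell/(2r)$, $\mathtt K_2=4\ell/\sqrt r$ and $\delta>0$.
\begin{enumerate}
\item[(a)] If $\w\in L^2(\Omega)^d$ is orthogonal to $\nabla H^1(\Omega)$, there is $\vv\in\V_0$ with $\|\vv\|\le\|\w\|$ and $\|\w-\vv\|+\delta\|\nabla\vv\|\le\mathtt K_1|\w|_\delta$.
\item[(b)] If $\Phi\in H^1(\Omega)$, $g\in L^2(\Omega)$ and $(\nabla\Phi,\nabla\chi)=(g,\chi)$ for all $\chi\in H^1(\Omega)$, then $|\nabla\Phi|_\delta\le\mathtt K_2\sqrt\delta\,\|g\|$.
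\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\delta\ge\ell$, take $\vv=\mathbf 0$ and use $\|\zeta\|\le\ell\|\nabla\zeta\|$. Otherwise let $t=\delta/\ell$ and let $B$ be an inscribed ball. Extend all fields by zero and define
\[
(P\w)(x)=\frac1{|B|}\int_B\w\Big(a+\frac{x-a}{1-t}\Big)\,da .
\]
Then $\|P\w\|\le\|\w\|$, and $P\w$ is supported in $\bar\Omega$ by convexity.

The operator $P$ is a dilation followed by convolution with the normalized indicator function of a ball of radius $tr$. Each directional derivative of this kernel is a measure of mass $4/(\pi tr)$ if $d=2$ and $3/(2tr)$ if $d=3$. So its Fourier transform at frequency $\varpi$ is at most $3/(2tr|\varpi|)$ in modulus. By Plancherel's theorem, $P$ maps $L^2(\Omega)^d$ to $\V$, and $\delta\|\nabla P\w\|\le\frac{3\ell}{2r}\|\w\|$ for every $\w$.

For $\zeta\in\V$, scaling gives $\|\nabla P\zeta\|\le\|\nabla\zeta\|$. The derivative of $\zeta(a+(x-a)/(1-s))$ with respect to $s$ has $L^2$ norm at most $\ell(1-s)^{d/2-1}\|\nabla\zeta\|$, so that $\|P\zeta-\zeta\|\le\delta\|\nabla\zeta\|$. Writing $\w=(\w-\zeta)+\zeta$, we obtain the stated estimate for $\vv=P\w$. Finally, the extension of $\w$ is solenoidal in $\mathbb R^d$, and hence so is $\vv$.

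(b) On a convex domain, $\Phi\in H^2(\Omega)$ and $\|\nabla^2\Phi\|\le\|g\|$ \cite[Chapter 3]{G}. By \eqref{eq:PW}, $\|\nabla\Phi\|\le\ell\|g\|/\pi$. If $\delta>r/2$, the choice $\zeta=\mathbf 0$ proves the claim.

Let $\delta\le r/2$, and let $\Sigma$ be the set of points of $\Omega$ within distance $\delta$ of $\partial\Omega$. We apply \eqref{eq:trace} to the inner parallel sets at distance $s\in(0,\delta)$, which contain balls of radius $r/2$, and integrate in $s$:
\[
\|\nabla\Phi\|_\Sigma^2\le\frac{2\delta\ell^2}r\Big(\frac d{\pi^2}+\frac2\pi\Big)\|g\|^2\le\frac{2\delta\ell^2}r\|g\|^2 .
\]
The choice $\zeta=\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/\delta\}\nabla\Phi$ then gives $|\nabla\Phi|_\delta\le2\|\nabla\Phi\|_\Sigma+\delta\|g\|\le\mathtt K_2\sqrt\delta\,\|g\|$.
\end{proof}

Suppose now that, in suitable Cartesian coordinates, $\Omega\subset\{0<x_1<L\}$ and the first component $m$ of $\cc$ satisfies
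\begin{equation}\label{eq:m}
0<m_0\le m\le m_1,\qquad|\nabla m|\le m_2 .
\end{equation}
Let $\hat\cc=\cc/m$ and $G=\nabla\hat\cc-(\nabla\cdot\hat\cc)I$, and let $\|G\|_\infty$ be the essential supremum of the spectral norm of $G$. For a parallel flow $G=0$, whatever the size of the shear.

\begin{proposition}[explicit admissible pairs]\label{pr:pairs}
Assume \eqref{eq:m}. The following statements hold for all $\varepsilon>0$ and $\kappa\ge0$.
\begin{enumerate}
\item[(a)] If $\Omega$ is convex and $L\|G\|_\infty<1$, then $(\kappa+\nu/(13\mathtt A),2)$ is admissible, where
\begin{gather*}
\nu=m_0\Big(\frac1L-\|G\|_\infty\Big),\qquad
\mathtt K_3=\Big(\frac{2m_1}L+m_2\sqrt{\frac{m_1}{m_0}}\Big)\Big(\frac1{m_0}+\frac{Lm_2}{\pi m_0^2}\Big),\\
\mathtt A=\max\Big\{2\mathtt K_1\sqrt{\frac{m_1}{m_0}},\ (\mathtt K_1\mathtt K_2\mathtt K_3)^2\frac{c_\infty}\nu\Big\}.
\end{gather*}
\item[(b)] If $d=2$, $\Omega$ is simply connected and $\cc=(m,0)$, then $(\kappa+m_0/(5L),2)$ is admissible.
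\end{enumerate}
\end{proposition}

\begin{proof}
Let $\xi\in\V_0$ and $\varphi=1-2x_1/L$. Then $|\varphi|\le1$ and $(\cn\xi,\varphi\xi)=L^{-1}\|m^{1/2}\xi\|^2$. We shall use that $\|\chi\|\le\frac L\pi\|\partial_1\chi\|$ on $H_0^1(\Omega)$. Steps 1--3 prove (a), and Step 4 proves (b).

Step 1. Let $\Phi\in H^1(\Omega)$ solve $(m^{-1}\nabla\Phi,\nabla\chi)=(\varphi\xi,\nabla\chi)$ for all $\chi\in H^1(\Omega)$. Then $\w=\varphi\xi-m^{-1}\nabla\Phi$ is orthogonal to $\nabla H^1(\Omega)$, and
\begin{equation}\label{eq:pyth}
\|m^{1/2}\w\|^2+\|m^{-1/2}\nabla\Phi\|^2\le\|m^{1/2}\xi\|^2 .
\end{equation}
For smooth $\chi$, integration by parts gives
\[
((\hat\cc\cdot\nabla)\xi,\nabla\chi)=(G\xi,\nabla\chi)-(\xi,\nabla(\hat\cc\cdot\nabla\chi))=(G\xi,\nabla\chi).
\]
By density, the outer terms also agree for $\chi=\Phi$. With \eqref{eq:pyth}, we obtain
\begin{equation}\label{eq:pos}
(\cn\xi,\w)=L^{-1}\|m^{1/2}\xi\|^2-(G\xi,\nabla\Phi)\ge\nu\|\xi\|^2 .
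\end{equation}

Step 2. Testing the equation for $\Phi$ with $m\chi$ shows that Lemma~\ref{le:layer}(b) applies with $g=-m\,\xi\cdot\nabla\varphi-m^{-1}\nabla m\cdot\nabla\Phi$. By \eqref{eq:pyth}, $\|g\|$ is at most $\|\xi\|$ times the first factor of $\mathtt K_3$. Multiplication by $m^{-1}$ increases $|\cdot|_\delta$ by at most the second factor. Since $\|\nabla(\varphi\xi)\|\le2\|\nabla\xi\|$, it follows that
\[
|\w|_\delta\le2\delta\|\nabla\xi\|+\mathtt K_2\mathtt K_3\sqrt\delta\,\|\xi\| .
\]
Take $\delta=\varepsilon/c_\infty$ and $\vv$ from Lemma~\ref{le:layer}(a). With $X=\sqrt\varepsilon\|\nabla\xi\|$ and $Y=\sqrt\nu\|\xi\|$, we get
\begin{equation}\label{eq:v}
\frac{c_\infty}{\sqrt\varepsilon}\|\w-\vv\|+\sqrt\varepsilon\|\nabla\vv\|\le\mathtt AX+\sqrt{\mathtt A}\,Y,\qquad\|\vv\|\le\mathtt A\|\xi\| .
\end{equation}

Step 3. By \eqref{eq:pos} and \eqref{eq:v},
\[
\A(\xi,\vv)\ge Y^2-X(\mathtt AX+\sqrt{\mathtt A}\,Y)-\mathtt A\kappa\|\xi\|^2\ge\tfrac12Y^2-\tfrac32\mathtt A\,(X^2+\kappa\|\xi\|^2).
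\]
For $\sigma=\kappa+\nu/(13\mathtt A)$ we have $\tn{\xi}^2=X^2+\kappa\|\xi\|^2+Y^2/(13\mathtt A)$, and \eqref{eq:v} gives $\tn{\vv}\le(1+\sqrt{13})\mathtt A\tn{\xi}$. Hence $\zeta=\xi+\vv/(8\mathtt A)$ satisfies
\[
\A(\xi,\zeta)\ge\tfrac{13}{16}\tn{\xi}^2,\qquad\tn{\zeta}\le\tfrac{13}8\tn{\xi}.
\]
This proves (a).

Step 4. We use a weighted stream function, a device familiar from the theory of steady boundary layers; see, e.g., \cite{GY}. Write $\xi=\operatorname{curl}\chi=(\partial_2\chi,-\partial_1\chi)$ with $\chi\in H_0^2(\Omega)$, and let
\[
\vv=\operatorname{curl}(\varphi\chi)=\varphi\xi+(0,2\chi/L)\in\V_0 .
\]
Then $\|\vv\|\le(1+2/\pi)\|\xi\|$ and $\|\nabla\vv\|=\|\Delta(\varphi\chi)\|\le(1+4/\pi)\|\nabla\xi\|$; both factors are below $7/3$. Since $\partial_1m=0$,
\[
(\cn\xi,\vv)=L^{-1}\big(\|m^{1/2}\xi\|^2+2\|m^{1/2}\xi_2\|^2\big)\ge\frac{m_0}L\|\xi\|^2 .
\]
For $\sigma=\kappa+m_0/(5L)$ and $\zeta=\xi+\vv/7$, we conclude that $\A(\xi,\zeta)\ge\frac23\tn{\xi}^2$ and $\tn{\zeta}\le\frac43\tn{\xi}$. This proves (b).
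\end{proof}

\begin{corollary}[uniformity without reaction]\label{co:flow}
Fix $\vartheta$, $\varrho$, and a domain and a field as in Proposition~\ref{pr:pairs}(a) or (b), and use the pair given there. Consider a scheme of section~\ref{s:schemes} that satisfies \eqref{eq:tau}, with the correctors of Proposition~\ref{pr:schemes}. Then $\Upsilon$ is fully computable, and Theorem~\ref{th:eff} and \eqref{eq:two} hold with constants independent of $\varepsilon\in(0,1]$ and $\kappa\in[0,1]$.
\end{corollary}

\begin{proof}
We have $\Lambda=2$, and $\sigma-\kappa$ is an explicit positive number that does not depend on $\varepsilon$ or $\kappa$. The quantities \eqref{eq:four} are therefore uniformly bounded. Proposition~\ref{pr:schemes} provides \textbf{Assumption 3}.
\end{proof}

The corollary covers the last example of \cite{AOR}, where $\Omega$ is a tetrahedron, $\cc=(1,1,1)$ and $\kappa=0$, and for which no guaranteed bound was available there. For that problem, $\Upsilon$ is a guaranteed bound that controls the $L^2$ errors of both velocities, of the control and, if $\varrho>0$, of both pressures, uniformly as $\varepsilon\to0$. The value of $\sigma$ in Proposition~\ref{pr:pairs}(a) is conservative, so the pair $(\kappa,1)$ may give a smaller bound at moderate viscosity.

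\end{document}
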